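\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\PSF}{PS\textsuperscript{2}F}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\XN}{\mathcal{X}_N}

\title{MPC as a Budget: A Short Proof of the Guarantees\\ of the Predictive Safety--Stability Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A filter that accepts arbitrary commands should keep the plant within its constraints and bring it to rest. Yan, Tao, Su, Liu and Li proved that their \textit{Predictive Safety--Stability Filter} (\PSF) does both from every feasible initial state. They assume the standard conditions of model predictive control (MPC), a terminal set with the origin in its interior, and a relaxation parameter $a\in[0,1)$. This paper gives a shorter, self-contained proof of their theorem. One induction shows that the total closed-loop cost is at most $1/(1-a)$ times the cost of any admissible plan that reaches the terminal set within the horizon. Convergence follows because this total is finite, and Lyapunov stability follows by choosing the plan of length zero. No Lyapunov theorem or result from MPC theory is invoked. Using the same inequality twice gives an explicit $\mathcal{KL}$ estimate that does not depend on the commands. The argument also covers time-varying parameters, where it suffices that eventually $a(k)\le1$ and that $\sum_k(1-a(k))=\infty$. A scalar example shows that the factor $1/(1-a)$ is attained and that the divergence condition cannot be dropped.
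\end{abstract}

\noindent\textbf{Keywords:} Predictive safety--stability filter; Model predictive control; Asymptotic stability; Summability

\section{Introduction}

Learned policies and human operators often issue commands that come with no formal guarantee. A common remedy is a filter that changes each command only as much as the constraints require. Such filters have been built from control barrier functions~\cite{ames} and from model predictive control (MPC)~\cite{wabersich}.

A safe trajectory need not converge, however, so several designs also restrict the predicted cost. Soloperto et al.~\cite{soloperto} do so to bound the loss of performance during learning. Didier et al.~\cite{didier} and Milios et al.~\cite{milios} obtain asymptotic stability through Lyapunov functions that depend on a warm start or on time, and Saccani et al.~\cite{saccani} schedule the rate of decrease and obtain $\ell_2$-stability. The \textit{Predictive Safety--Stability Filter} (\PSF) of Yan et al.~\cite{yan} instead solves two optimal control problems (OCPs) at each step. A nominal MPC proposes a trajectory, and a second OCP may alter its first $M$ steps at an extra cost of at most $a$ times the current stage cost. The main theorem of~\cite{yan} guarantees safety and asymptotic stability on the feasible set of the nominal MPC. It requires the standard MPC assumptions, a terminal set that is a neighbourhood of the origin, and $a\in[0,1)$.

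The only proof of this theorem known to us is the original one, which has four stages. It assembles a candidate input sequence of length $N$ from three pieces. It expands the cost of the candidate to show that the nominal value function decreases. It imports a $\mathcal{K}_\infty$ upper bound on that function from~\cite[Proposition~2.16]{rawlings}. Finally, it appeals to Lyapunov's theorem, which is needed here for a closed loop that is driven by an arbitrary command and may be discontinuous.

In this paper, we work with plans of \emph{any} length from $0$ to $N$ and treat the cost of a plan as a budget. Each closed-loop step leaves a plan and uses up at least $1-a$ times its stage cost. The budget never becomes negative, so
\begin{equation}\label{eq:budget}
(1-a)\sum_{k=0}^{\infty}\ell(x(k),u(k))\;\le\;\text{the cost of any plan from }x(0).
\end{equation}
Safety holds because a plan always exists. The state converges because the series does. Stability holds because, near the origin, the plan of length zero is available and its cost is small. In this way the first two stages become three elementary edits of a plan, and the two imported results are no longer needed. A few more lines give an explicit $\mathcal{KL}$ estimate and the mode-scheduling theorem of~\cite{yan}, the latter also under a weaker condition on $a(k)$.

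The individual ideas have known sources. Joining the filter's trajectory to the nominal tail is taken from~\cite{yan}. That a plan can be lengthened at no cost is the classical monotonicity of the value function in the horizon~\cite[Proposition~2.18]{rawlings}. Its role is analysed by Bahari Kordabad et al.~\cite{kordabad}, who also speak of plans, including the empty one, and prove convergence of suboptimal MPC by summation. Variable horizons and merely feasible plans are used in~\cite{michalska,scokaert}. Bounds of the form~\eqref{eq:budget} are familiar from relaxed dynamic programming~\cite{grune}, and summability as a substitute for a Lyapunov function is developed in~\cite{teel}. The contribution here is to arrange these ideas so that one inequality carries the whole theorem. None of the cited results is used in the proofs.

Section~2 fixes the setting, and Section~3 describes the filter and states the results. Section~4 solves an example in closed form, and Section~5 concludes. The complete proofs are in Appendices~A and~B.

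\textit{Notation:} $\I_{p:q}$ is the set of integers from $p$ to $q$, and $|\cdot|$ is the Euclidean norm. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero, and $\mathcal{K}_\infty$ consists of the unbounded ones. A function $\rho(s,k)$ is of class $\mathcal{KL}$ if it is of class $\mathcal{K}$ in $s$ and is nonincreasing in $k$ with limit zero.

\section{Preliminaries}

\subsection{System Description}

The plant and its constraints are
\[
x^+=f(x,u),\qquad x\in\X\subset\mathbb{R}^n,\qquad u\in\U\subset\mathbb{R}^m.
\]
At each time $k$, an arbitrary command $u_{\mathrm{ext}}(k)\in\mathbb{R}^m$ is received. A \emph{path of length $j\ge0$ from $x$} consists of states $z_0=x,z_1,\dots,z_j$ and inputs $v_0,\dots,v_{j-1}$ such that
\[
(z_i,v_i)\in\X\times\U,\qquad z_{i+1}=f(z_i,v_i),\qquad 0\le i<j.
\]

\subsection{Nominal MPC and Plans}

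Fix a horizon $N\ge1$, a stage cost $\ell$, a terminal set $\X_f$ and a terminal cost $V_f$. A \emph{plan} is a path of length $j\in\I_{0:N}$ that ends in $\X_f$. Its \emph{cost} is
\[
\sum_{i=0}^{j-1}\ell(z_i,v_i)+V_f(z_j).
\]
In particular, every $x\in\X_f$ has the \emph{empty plan}, of length $0$ and cost $V_f(x)$.

The nominal MPC problem $\mathbb{P}_N(x)$ minimises the cost over the plans from $x$ of length exactly $N$. Its optimal value is $V_N^*(x)$, and $\XN\subseteq\X$ is the set of states at which it is feasible. We work under the hypotheses of~\cite{yan}.

\begin{assumption}\label{as:cont}
The maps $f:\X\times\U\to\mathbb{R}^n$, $\ell:\X\times\U\to\mathbb{R}_{\ge0}$ and $V_f:\X_f\to\mathbb{R}_{\ge0}$ are continuous and vanish at the origin.
\end{assumption}

\begin{assumption}\label{as:sets}
Each of $\X$, $\U$ and $\X_f\subseteq\X$ is compact and contains the origin.
\end{assumption}

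\begin{assumption}\label{as:cost}
The costs meet two conditions.
\begin{enumerate}[label=(\alph*)]
\item Each $z\in\X_f$ admits $v\in\U$ with $f(z,v)\in\X_f$ and $\ell(z,v)+V_f(f(z,v))\le V_f(z)$.
\item For some $\alpha_1,\alpha_2\in\mathcal{K}_\infty$, we have $\ell(x,u)\ge\alpha_1(|x|)$ on $\XN\times\U$ and $V_f(x)\le\alpha_2(|x|)$ on $\X_f$.
\end{enumerate}
\end{assumption}

\begin{remark}
In~\cite{yan}, the three sets are also convex and $f$ takes its values in $\X$. Neither property is needed below.
\end{remark}

\section{Main Results}

\subsection{Predictive Safety--Stability Filter}

Let $(z_i^*,v_i^*)$ be any minimiser of $\mathbb{P}_N(x)$, and let $M\in\I_{1:N}$ and $a\ge0$. The filter problem $\mathbb{P}_{f,M}(x)$ of~\cite{yan} minimises $|u_{\mathrm{ext}}-u_0|^2$ over the paths $(x_i,u_i)$ of length $M$ from $x$ that satisfy
\begin{subequations}\label{eq:filter}
\begin{align}
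\sum_{i=0}^{M-1}\ell(x_i,u_i)&\le\sum_{i=0}^{M-1}\ell(z_i^*,v_i^*)+a\,\ell(x,u_0),\label{eq:perf}\\
x_M&=z_M^*.\label{eq:meet}
\end{align}
\end{subequations}
Write $\mathbb{S}(x)\subseteq\U$ for the set of first inputs of these paths. The filter applies the first input of a minimiser. Whatever the commands are, and however ties are broken, the closed loop therefore obeys
\begin{equation}\label{eq:loop}
x(k+1)=f(x(k),u(k)),\qquad u(k)\in\mathbb{S}(x(k)).
\end{equation}
The analysis needs just one property of the filter, which is proved in Appendix~A.

\begin{proposition}\label{prop:step}
Let Assumptions~\ref{as:cont}--\ref{as:cost} hold, and let $M\in\I_{1:N}$ and $a\ge0$. If $x$ has a plan of cost at most $c$, then both OCPs have minimisers at $x$, and $V_N^*(x)\le c$. Moreover, for every $u\in\mathbb{S}(x)$, the state $f(x,u)$ has a plan of cost at most
\[
c-(1-a)\,\ell(x,u).
\]
\end{proposition}

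\subsection{Theoretical Analysis}

The origin is \emph{stable} if, for each $\varepsilon>0$, there is $\delta>0$ such that every solution of~\eqref{eq:loop} with $|x(0)|\le\delta$ satisfies $|x(k)|\le\varepsilon$ for all $k$. It is \emph{asymptotically stable on $\XN$} if, in addition, every solution starting in $\XN$ tends to zero. A stronger convention asks for a $\mathcal{KL}$ estimate, and we prove that version too. To state it, suppose that $\X_f$ contains a ball $\{|x|\le r\}$ with $r>0$, and set
\[
C:=N\max_{\X\times\U}\ell+\max_{\X_f}V_f,\qquad \beta(s):=\alpha_2(s)+\frac{C}{r}\,s.
\]
The first result is~\cite[Theorem~1]{yan}, supplemented by the estimate~\eqref{eq:KL}. Both theorems of this subsection are proved in Appendix~B.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cont}--\ref{as:cost} hold with $0\in\operatorname{int}\X_f$, and let $M\in\I_{1:N}$, $a\in[0,1)$ and $x(0)\in\XN$. The following statements hold for all external commands.
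\begin{enumerate}[label=(\alph*)]
\item At every time $k\ge0$, both OCPs are solvable, $x(k)\in\XN\subseteq\X$ and $u(k)\in\U$.
\item The origin is asymptotically stable on $\XN$. With $\gamma(s):=\alpha_1^{-1}\bigl(s/(1-a)\bigr)$, the state obeys the $\mathcal{KL}$ estimate
\begin{equation}\label{eq:KL}
|x(k)|\le(\gamma\circ\beta\circ\gamma)\!\left(\frac{\beta(|x(0)|)}{k+1}\right),\qquad k\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

Now let the parameters vary with time. Parts (a) and (b) of the next result are~\cite[Theorem~2]{yan}. Part (c) extends that theorem by allowing $a(k)$ to approach or equal $1$.

\begin{theorem}\label{thm:tv}
Let Assumptions~\ref{as:cont}--\ref{as:cost} hold with $0\in\operatorname{int}\X_f$, and let $x(0)\in\XN$. Let the filter use sequences $M(k)\in\I_{1:N}$ and $a(k)\ge0$, and fix a time $K_s\ge0$. The following statements hold for all external commands.
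\begin{enumerate}[label=(\alph*)]
\item The conclusion of Theorem~\ref{thm:main}(a) remains true.
\item If $a:=\sup_{k\ge K_s}a(k)<1$, then Theorem~\ref{thm:main}(b) holds with time counted from any $k_0\ge K_s$.
\item If $a(k)\le1$ for $k\ge K_s$ and $\sum_{k\ge K_s}(1-a(k))=\infty$, then the origin is asymptotically stable on $\XN$ from each initial time $k_0\ge K_s$, with
\begin{equation}\label{eq:KLtv}
|x(k)|\le(\alpha_1^{-1}\circ\beta\circ\alpha_1^{-1})\!\left(\frac{\beta(|x(k_0)|)}{1+\sum_{i=k_0}^{k-1}(1-a(i))}\right),\qquad k\ge k_0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
For plans of length $N$, Proposition~\ref{prop:step} amounts to the decrease inequality of~\cite{yan}. The saving comes from admitting shorter plans. The original route uses Assumption~\ref{as:cost}(a) twice: once to complete the shifted candidate, and once inside the imported upper bound on $V_N^*$. Here these are the lengths $N-1$ and $0$ in a single statement, and the assumption is used once.
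\end{remark}

\begin{remark}
The proofs of safety, of~\eqref{eq:budget} and of $x(k)\to0$ in Theorem~\ref{thm:main} do not use the condition $0\in\operatorname{int}\X_f$. They therefore also give the convergence statement of~\cite[Remark~5]{yan}, which concerns terminal sets such as $\X_f=\{0\}$.
\end{remark}

\section{Case Study}

An example that can be solved exactly shows the role of the conditions on $a$. Take
\[
x^+=u,\qquad \X=\U=\X_f=[-1,1],\qquad \ell(x,u)=V_f(x)=x^2,\qquad N=M=2.
\]
The assumptions hold with terminal input $v=0$ and $\alpha_1(s)=\alpha_2(s)=s^2$. The nominal cost $x^2+v_0^2+v_1^2$ is minimised by $v_0=v_1=0$, so~\eqref{eq:filter} reads $u_0^2\le ax^2$ and $u_1=0$. For $u_{\mathrm{ext}}\equiv1$ and $x(0)\in(0,1]$, the closed loop is
\[
x(k+1)=\min\bigl\{1,\sqrt{a(k)}\,x(k)\bigr\}.
\]

Consider first a constant parameter. If $a<1$, then $(1-a)\sum_kx(k)^2=x(0)^2$, so~\eqref{eq:budget} is an equality for the empty plan. If $a=1$, the state never moves. If $a>1$, it reaches $1$ from arbitrarily small initial values.

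For a schedule with $a(k)\in(0,1]$, we have $x(k)^2=x(0)^2\prod_{i<k}a(i)$. This tends to zero exactly when $\sum_k(1-a(k))=\infty$, so the divergence condition in Theorem~\ref{thm:tv}(c) is necessary for such schedules. For instance, $a(k)=(k+1)/(k+2)$ is covered by part (c) but not by part (b). It gives $x(k)^2=x(k_0)^2(k_0+1)/(k+1)$, which also shows that the convergence in part (c) need not be uniform in $k_0$.

\section{Conclusions}

Under the hypotheses of~\cite{yan}, the safety and stability of \PSF{} follow from one fact: a filtered step turns any plan into a plan that is cheaper by at least $1-a$ times the stage cost. Admitting the empty plan lets this fact deliver Lyapunov stability as well as feasibility and convergence. It also yields an explicit decay estimate and a weaker condition for mode scheduling. Like the original theorem, these results assume an exact model and exact solutions of the nominal MPC problem.

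\section*{Appendix}
\appendix

\section{Proof of the Proposition}

\textbf{Proof of Proposition~\ref{prop:step}.}
By Assumptions~\ref{as:cont} and~\ref{as:sets}, each OCP minimises a continuous function over a compact set of paths. It thus has a minimiser whenever it is feasible.

\emph{Lengthen.} By Assumption~\ref{as:cost}(a), a plan shorter than $N$ can be extended by one step without raising its cost. Repeating this shows that $\mathbb{P}_N(x)$ is feasible and $V_N^*(x)\le c$.

\emph{Replace.} The first $M$ steps of the optimal plan satisfy~\eqref{eq:filter} because $a\ell\ge0$, so $\mathbb{P}_{f,M}(x)$ is feasible. Given $u\in\mathbb{S}(x)$, replace these steps by a feasible path of $\mathbb{P}_{f,M}(x)$ with first input $u$. The result is a plan by~\eqref{eq:meet}, and it costs at most $c+a\,\ell(x,u)$ by~\eqref{eq:perf}.

\emph{Delete.} Removing the first step of this plan leaves a plan from $f(x,u)$ and lowers the cost by $\ell(x,u)$. \QEDA

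\section{Proof of the Theorems}

\textbf{Proof of Theorem~\ref{thm:main}.}
Let $c$ be the cost of any plan from $x(0)$; one exists because $x(0)\in\XN$. By Proposition~\ref{prop:step} and induction, at every time $k$ both OCPs are solvable and $x(k)$ has a plan of cost at most
\[
c-(1-a)\sum_{i=0}^{k-1}\ell(x(i),u(i)).
\]
In particular, $x(k)\in\XN$ and $u(k)\in\U$, which is (a).

Costs are nonnegative, so~\eqref{eq:budget} follows, and Assumption~\ref{as:cost}(b) gives
\begin{equation}\label{eq:sum}
(1-a)\sum_{k=0}^{\infty}\alpha_1(|x(k)|)\le c.
\end{equation}
The terms of a convergent series tend to zero, so $x(k)\to0$. If $x(0)\in\X_f$, choose the empty plan, for which $c\le\alpha_2(|x(0)|)$. Keeping a single term of~\eqref{eq:sum} then gives $|x(k)|\le\gamma(\alpha_2(|x(0)|))$ for all $k$. Since $\X_f$ is a neighbourhood of the origin, this proves stability, and hence asymptotic stability on $\XN$.

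For the estimate~\eqref{eq:KL}, note that every $x\in\XN$ has a plan of cost at most $\beta(|x|)$. Indeed, the empty plan will do if $|x|\le r$, and otherwise any plan will do, as none costs more than $C$. Let $x(j)$ have the least norm among $x(0),\dots,x(k)$. Applying~\eqref{eq:sum} from time $0$, and then from time $j$, gives
\[
(1-a)(k+1)\,\alpha_1(|x(j)|)\le\beta(|x(0)|),\qquad (1-a)\,\alpha_1(|x(k)|)\le\beta(|x(j)|).
\]
Eliminating $|x(j)|$ yields~\eqref{eq:KL}. \QEDA

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:tv}.}
Proposition~\ref{prop:step} concerns a single step and holds for all $M\in\I_{1:N}$ and $a\ge0$. The same induction therefore proves (a). For (b), we have $1-a(k)\ge1-a$ whenever $k\ge K_s$, so the preceding proof applies from time $k_0$.

For (c), let $k_0\le j\le k$, and start the induction at time $j$ with a plan of cost at most $\beta(|x(j)|)$. By Proposition~\ref{prop:step}, every plan from $x(k)$ costs at least $V_N^*(x(k))$, which is at least $\alpha_1(|x(k)|)$ because $N\ge1$. Hence
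\[
\alpha_1(|x(k)|)+\sum_{i=j}^{k-1}(1-a(i))\,\alpha_1(|x(i)|)\le\beta(|x(j)|),
\]
where all the weights $1-a(i)$ are nonnegative. Let $\mu$ be the least of $|x(k_0)|,\dots,|x(k)|$. Taking first $j=k_0$, and then an index $j$ with $|x(j)|=\mu$, gives
\[
\Bigl(1+\sum_{i=k_0}^{k-1}(1-a(i))\Bigr)\alpha_1(\mu)\le\beta(|x(k_0)|),\qquad \alpha_1(|x(k)|)\le\beta(\mu).
\]
Eliminating $\mu$ yields~\eqref{eq:KLtv}. The denominator there is at least $1$ and tends monotonically to infinity, so this is a $\mathcal{KL}$ estimate for each $k_0$. \QEDA

\end{document}
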